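# Unbounded Energy Growth for the Cayley Splitting at Every Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cayley splitting for semilinear wave equations avoids linear resonance instabilities. For the force $-u$ and any step size $\Delta t<2$, its energy stays bounded for all time, uniformly in the mesh. We ask which step sizes keep this property for a weakly nonlinear force. For the force $-u-u^3$ with periodic or Neumann boundary conditions, none does. For every $\Delta t\in(0,2)$ we construct data of arbitrarily small energy whose numerical solution stays uniformly small while its energy tends to infinity at a polynomial rate. On a periodic grid of spacing $\Delta s$, the energy can reach order $\Delta s^{-2}$ in $O(\Delta s^{-1}\log\Delta s^{-1})$ steps. The fast modes are pumped by a horseshoe of the Verlet map, and the arithmetic of Hénon maps shows that a suitable horseshoe exists at every step size.

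## 1. Introduction

We study a time discretization of the Hamiltonian PDE
$$
\partial_t u=p,\qquad \partial_t p=\partial_s^2u-V'(u),\qquad (t,s)\in[0,\infty)\times[0,S],\tag{1.1}
$$
where

- $u$ and $p$ are real-valued, with periodic or Neumann boundary conditions;
- $V(u)=\frac12u^2+\frac14u^4$, unless stated otherwise.

Solutions conserve the energy
$$
\mathcal H(u,p)=\int_0^S\Big(\tfrac12p^2+\tfrac12(\partial_su)^2+V(u)\Big)ds,
$$
so the zero solution is Lyapunov stable in $H^1\times L^2$.

It is hard for an integrator to inherit this stability, because the frequencies of (1.1) are unbounded. The Verlet method needs a step size proportional to the mesh size, and splittings that solve the linear wave equation exactly suffer from resonances. Bou-Rabee [5] replaced the exact linear flow by a Cayley transform, guided by Krein's theory of strong stability. For $V(u)=\frac12u^2$ he showed that the resulting *Cayley splitting* has a global modified Hamiltonian and is stable at all frequencies once $\Delta t<2$. The same map is the implicit-explicit method of Zhang and Skeel [25], whose linear stability was also proved by Stern and Grinspun [23]. It is now used in ring-polymer molecular dynamics [7, 16, 17, 21], where the boundary conditions are periodic.

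These stability theorems concern linear forces. The conclusion of [5] expects that in general the admissible step size depends on the Lipschitz constant of the force and not on the fast frequencies. This suggests a basic test. *Is there any step size for which the zero solution of (1.1) is stable under the Cayley splitting?*

Earlier nonlinear results leave this question open. Near-conservation of energy is known on long finite time intervals, under non-resonance conditions or restrictions linking the step size to the mesh [8, 10, 19]. Nonlinear instabilities of midpoint-type and splitting methods are known at resonant or large step sizes [2, 11, 23], which suggests that a good choice of step size avoids them. We show that no choice does. To our knowledge, this is the first proof that a linearly stable symplectic discretization of a defocusing wave equation has orbits of unbounded energy, starting arbitrarily near equilibrium, at every step size.

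## 2. Main Results

Write $h=\Delta t$. Let
$$
\boldsymbol A=\begin{bmatrix}0&I\\ \partial_s^2&0\end{bmatrix},\qquad 
\operatorname{cay}(h\boldsymbol A)=\big(I-\tfrac h2\boldsymbol A\big)^{-1}\big(I+\tfrac h2\boldsymbol A\big),\qquad 
\varphi_t(u,p)=(u,\,p-tV'(u)).
$$
The Cayley splitting is the map
$$
\Psi=\varphi_{h/2}\circ\operatorname{cay}(h\boldsymbol A)\circ\varphi_{h/2}\tag{2.1}
$$
of $H^1\times L^2$. We write $(u_m,p_m)=\Psi^m(u_0,p_0)$ and $\mathcal H_m=\mathcal H(u_m,p_m)$. In the finite difference version, $\partial_s^2$ is the central second difference on a periodic grid of spacing $\Delta s$, and $\mathcal H$ is the corresponding Riemann sum with forward differences.

For $V(u)=\frac12u^2$ and $h<2$, the modified Hamiltonian of [5] gives $\mathcal H_m\le(1-h^2/4)^{-1}\mathcal H_0$ for all $m$. For the quartic potential we prove the following, for **every** $h\in(0,2)$ and $\epsilon>0$.

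**1. No mesh-uniform stability.** On every sufficiently fine periodic grid with an even number of points, some orbit with $\mathcal H_0<\epsilon$ reaches energy $c\,\Delta s^{-2}$ within $C\Delta s^{-1}\log\Delta s^{-1}$ steps. Without spatial discretization, data that are small in any given $C^r$ norm reach arbitrarily large energy, at a speed that is optimal up to a logarithm. See Theorem 5.1.

**2. Unbounded energy.** Without spatial discretization, there is a single orbit with
$$
\mathcal H_0<\epsilon,\qquad \sup_m\|u_m\|_\infty<\epsilon,\qquad \mathcal H_m\ge m^{1/12}\ \text{ for all large }m.
$$
In particular, $\Psi$ has no conserved modified energy that controls $\mathcal H$ along orbits from small data. See Theorem 5.3.

These orbits stay uniformly small while their energy grows. The results therefore hold for every potential that agrees with $V$ near zero, including potentials with $1\le V''\le1+\epsilon$ on all of $\mathbb R$. No step size restriction in terms of the Lipschitz constant removes the instability.

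The mechanism is as follows. On a mode of frequency $\omega$, the eigenvalues of $\operatorname{cay}(h\boldsymbol A)$ are distinct, but they tend to $-1$ as $\omega\to\infty$. Apart from a change of sign at each step, a fast mode is thus a *slow* oscillator. Its stiffness is $1-h^2\langle V''\rangle/4$, where $\langle V''\rangle$ is a time average along the spatially constant mode. If that mode can switch at will between two periodic orbits with different averages, then well-timed switches pump the oscillator.

Switching between hyperbolic periodic orbits to drive a slow variable is an idea of Gelfreich and Turaev [12] and Brännström and Gelfreich [6]. Here it meets two obstacles. First, the periodic orbits must exist and have different averages for one explicit map, with no freedom to perturb it. We settle this by a 3-adic argument and arithmetic equidistribution. Second, infinitely many interacting modes must be controlled forever. We steer a lacunary family of modes, damp each one after it has been pumped, and solve for the nonlinear correction backward from infinite time. Constructions from infinite time were used for Sobolev norm growth in [13].

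**Organization of Paper.** In §3 we construct the horseshoe. In §4 we use it to steer the linearized fast modes. In §5 we pass to the nonlinear map, and §6 discusses the scope of the results.

## 3. Horseshoes for the Constant Mode

### 3.1. Preliminaries

On spatially constant functions, (2.1) is the Verlet method
$$
q_{m+1}-2q_m+q_{m-1}+h^2V'(q_m)=0.\tag{3.1}
$$
Set $x_m=hq_m$ and $\mu=2-h^2\in(-2,2)$. Then (3.1) says that $(x_m,x_{m+1})$ is an orbit of the area-preserving Hénon map
$$
g(x,y)=(y,\ \mu y-y^3-x).
$$
This map is odd, and it is a polynomial automorphism of $\mathbb C^2$.

**Results quoted from the literature.** Besides the basic theory of hyperbolic sets [15], we use the following.

- **(M)** Moser [22, §§32–34]. Consider real-analytic maps $(\vartheta,I)\mapsto(\vartheta+\vartheta_0+c\delta^2I,\,I)+O(\delta^4)$, with $c\ne0$, on a fixed complex neighborhood of an annulus. Suppose that every essential closed curve meets its image. Then for small $\delta$ the annulus contains an invariant analytic graph over $\vartheta$.
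- **(A)** Angenent [1]. An area-preserving twist map of a closed annulus with zero topological entropy has an essential invariant circle for each rotation number strictly between those of the two boundaries. By Birkhoff's theorem [15], these circles are Lipschitz graphs.
- **(U)** Ushiki [24]. If a real-analytic diffeomorphism of $\mathbb R^2$ extends to an automorphism of $\mathbb C^2$, then no unstable branch of a saddle coincides with a stable branch of a saddle.
- **(K)** Katok [14]. Suppose a smooth surface diffeomorphism has a compactly supported ergodic measure of positive entropy. Then its support lies in the closure of the set of hyperbolic periodic points that have transverse homoclinic points.
- **(L)** Lee [18, Theorem A]; see also [9, Theorem 1.15]. Let $g$ be defined over a number field $\mathbb K\subset\mathbb C$. There is a probability measure with the following property. If $P_j$ are periodic points of $g$ and each algebraic curve contains only finitely many terms of this sequence, then the uniform measures on their Galois orbits over $\mathbb K$ converge weakly to it.
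- **(BS)** Bedford and Smillie [4, Proposition 4.2]. No iterate $g^k$, $k\ge1$, has an invariant algebraic curve in $\mathbb C^2$.

**Complex periodic points.** We begin with a count and a sum rule.

**Lemma 3.1.** *Let $\sigma=\pm1$ and $n\ge3$. Counted with multiplicity, $(\sigma g)^n$ has $3^n$ fixed points in $\mathbb C^2$, and the mean of $x^2$ over them is $2\mu/3$. Their coordinates have modulus at most $(|\mu|+2)^{1/2}$, and satisfy monic equations whose coefficients are rational polynomials in the parameter $\mu$.*

*Proof.* The fixed points correspond to the solutions of
$$
x_m^3=\mu x_m-x_{m-1}-x_{m+1},\qquad x_{m+n}=\sigma^nx_m.\tag{3.2}
$$
The bound follows by considering the largest $|x_m|$. The leading monomials $x_0^3,\dots,x_{n-1}^3$ are pairwise coprime. Hence the algebra defined by (3.2) is free over the polynomial ring $\mathbb Q[\mu]$, with basis the monomials $x^e$ whose exponents are all at most $2$. This gives the count and the monic equations.

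The sum of $x_0^2$ over the solutions is the trace of multiplication by $x_0^2$. If $e_0=0$, then $x_0^2x^e$ is a different basis monomial. If $e_0\in\{1,2\}$, then
$$
x_0^2x^e=\mu x^e-(x_{-1}+x_1)\,x^e/x_0 .
$$
Up to sign, each of the last two terms is a different basis monomial or reduces to lower degree. The trace is therefore $2\cdot3^{n-1}\mu$. ∎

The next lemma excludes parabolic points of large prime period. Extending a $p$-adic absolute value to treat an arbitrary real parameter is a device borrowed from Monsky [20].

**Lemma 3.2.** *For every $\mu$ there is a sign $\sigma$ such that $G=\sigma g$ has the following property. For all large primes $n$, the derivative of $G^n$ at each of its complex fixed points has no eigenvalue $1$.*

*Proof.* Extend the 3-adic absolute value $|\cdot|_3$ to $\mathbb C$. Considering the largest $|x_m|_3$ in (3.2) gives $|x_m|_3^2\le\max(1,|\mu|_3)$ for all $m$. The derivative in question is a product of $n$ matrices
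$$
\sigma\begin{bmatrix}0&1\\-1&c_m\end{bmatrix},\qquad c_m=\mu-3x_m^2 .
$$
It has determinant $1$, so we must show that its trace is not $2$.

If $|\mu|_3>1$, then $|c_m|_3=|\mu|_3$. The trace is $\pm\prod c_m$ plus an integer polynomial of lower degree in the $c_m$. Its absolute value is thus $|\mu|_3^n>1$, for either sign.

If $|\mu|_3\le1$, reduce to the residue field, which has characteristic $3$. There $c_m$ reduces to $\bar\mu$. Choose $\sigma$ with $\sigma\bar\mu\ne2$, which is possible because $2\neq-2$. A root $z$ of $z^2-\sigma\bar\mu z+1$ then differs from $1$. The trace reduces to $z^n+z^{-n}$, which equals $2$ only if $z^n=1$. That happens for at most one prime $n$. ∎

### 3.2. Existence of Horseshoes

**Lemma 3.3.** *Let $|\mu|<2$. Every punctured neighborhood of the origin contains a compact hyperbolic set $\Lambda=\bigcup_{j=0}^{B-1}g^j\Lambda_0$, where $B$ is even and $g^B|_{\Lambda_0}$ is conjugate to the full shift on two symbols.*

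*Proof.* Let $G$ be as in Lemma 3.2 and let $G_0=DG(0)$. This matrix is conjugate to a rotation and has no real eigenvector. After rescaling the plane by $\delta$, we have $G=G_0\circ\phi_W^{\delta^2}$, where $\phi_W^t$ is the Hamiltonian flow of $W=y^4/4$.

Let $\overline W$ be the average of $W$ over the closure of the group generated by $G_0$. This quartic form is positive away from zero, since the line $y=0$ is not invariant. Composition with $G_0$ acts semisimply on quartic forms, so $W=\overline W+\chi\circ G_0-\chi$ for some quartic form $\chi$. Conjugation by $\phi_\chi^{\delta^2}$ turns $G$ into $G_0\circ\phi_{\overline W}^{\delta^2}+O(\delta^4)$.

Take action-angle variables for $\overline W$, with the angle measured from a fixed ray. By homogeneity, $\overline W=cI^2/2$ with $c>0$. The map $G_0$ commutes with the flow and with dilations, so it shifts the angle by a constant. Area preservation gives the intersection property, and (M) applies. It yields invariant graphs in $\{1<I<2\}$ and $\{3<I<4\}$. On the annulus $\mathcal A$ between them, $G$ is an area-preserving twist map with distinct boundary rotation numbers.

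Suppose that $G|_{\mathcal A}$ has zero entropy. By (A), there is an invariant Lipschitz graph $\Gamma$ with rotation number $k/n$, where $n$ is a large prime. By Lemma 3.2, the fixed points of $G^n$ on $\Gamma$ are isolated, hence finite in number. At each of them, the limiting secant directions of $\Gamma$ from one side span a pointed convex cone that is invariant under $DG^n$. So $DG^n$ has a positive eigenvalue, and by Lemma 3.2 the point is a saddle. An arc of $\Gamma$ between consecutive fixed points is then both an unstable and a stable branch. This contradicts (U).

Hence $G|_{\mathcal A}$ has an ergodic measure of positive entropy, and this measure gives no mass to the boundary circles. By (K), the interior of $\mathcal A$ contains a transverse homoclinic orbit, and therefore a horseshoe $\Lambda_0$ for an even iterate $G^B=g^B$. The $g$-orbit of $\Lambda_0$ lies in $\mathcal A\cup(-\mathcal A)$, which has size $O(\delta)$ in the original variables. ∎

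### 3.3. Periodic Orbits with Different Averages

We must rule out that $x^2$ has the same mean on every periodic orbit in $\Lambda$. We do so by combining (L) with specialization of the parameter, as Dujardin and Favre [9] do for other rigidity questions.

**Lemma 3.4.** *Let $\mu$ be algebraic. If $x^2$ has mean $a$ on infinitely many periodic orbits of $g$, then $a=2\mu/3$.*

*Proof.* By Lemma 3.1, the periodic points are algebraic and form a bounded set. In particular $\mathbb K=\mathbb Q(\mu,a)$ is a number field. For a periodic point $P$, let $\langle P\rangle$ be the mean of $x^2$ over its conjugates over $\mathbb K$. For a periodic orbit $O$, let $\langle O\rangle$ be the mean of $\langle P\rangle$ over $P\in O$. Let $a^*$ be the integral of $x^2$ against the measure in (L).

For each $\eta>0$, the set $\{P:|\langle P\rangle-a^*|>\eta\}$ lies in a finite union of algebraic curves. Otherwise we could enumerate the curves defined over $\overline{\mathbb Q}$ and pick $P_j$ in this set off the first $j$ curves, contradicting (L).

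Let $\mathcal C$ be an irreducible curve and $k_0\ge1$. By (BS), the set $\bigcup_{k=1}^{k_0}(\mathcal C\cap g^{-k}\mathcal C)$ is finite. An orbit that avoids this set spends at most a fraction $1/k_0$ of its time on $\mathcal C$. Together with the previous paragraph, this shows that
$$
\langle O_j\rangle\to a^*\quad\text{along every sequence of distinct periodic orbits.}\tag{3.3}
$$

If $x^2$ has mean $a\in\mathbb K$ on $O$, then it has mean $a$ on every conjugate orbit, so $\langle O\rangle=a$. Thus $a=a^*$.

For large primes $n$, Lemmas 3.1 and 3.2 show that $G^n$ has $3^n$ distinct fixed points. They form a set invariant under $g$ and under conjugation, so the mean of $\langle P\rangle$ over this set is $2\mu/3$. Letting $n\to\infty$ and using (3.3) gives $a^*=2\mu/3$. ∎

**Proposition 3.5.** *In Lemma 3.3, one can arrange that $x^2$ has different means on the $g$-orbits of the two fixed points of $g^B|_{\Lambda_0}$.*

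*Proof.* If $\mu\ne0$, shrink the neighborhood so that $x^2<2|\mu|/3$ on it. Suppose that $x^2$ has the same mean $a$ on all periodic orbits in $\Lambda$. Then $a>0$, and so $a\ne2\mu/3$ in every case. For algebraic $\mu$, this contradicts Lemma 3.4.

Let $\mu$ be transcendental. By structural stability, all periodic orbits in $\Lambda$ continue to distinct hyperbolic periodic orbits on a common parameter interval $\mathcal I\ni\mu$. The difference $f$ of the means on two such orbits is analytic on $\mathcal I$. By Lemma 3.1, it satisfies $F(\mu',f(\mu'))=0$ for some nonzero $F\in\mathbb Q[X,Y]$. If $f\not\equiv0$, we may divide $F$ by a power of $Y$ and assume $F(X,0)\not\equiv0$. Then $f(\mu)=0$ contradicts transcendence.

So all the means agree throughout $\mathcal I$. By Lemma 3.4 their common value is $2\mu'/3$ at rational $\mu'$, and by continuity $a=2\mu/3$. This is again a contradiction.

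Hence two periodic points of $\Lambda_0$ have different means. Write their itineraries as repetitions of two words of the same length. Replace $\Lambda_0$ by the set of all concatenations of these words, and $B$ by the corresponding multiple. ∎

## 4. Steering the Fast Modes

Fix $h\in(0,2)$ and a horseshoe from Proposition 3.5, so small that $h^2V''(q)<4$ on it. Let $q^1,q^2$ be the $B$-periodic solutions of (3.1) with constant itineraries. For $i\ne j$, let $q^{ij}$ be the solution with symbol $i$ at negative positions and $j$ at the others. By hyperbolicity, there is $\theta\in(0,1)$ with
$$
|q^{ij}_{-m}-q^i_{-m}|+|q^{ij}_m-q^j_m|\le C\theta^m,\qquad m\ge0.
$$
Since $V''(q)=1+3q^2$, the numbers
$$
\kappa_i=\Big(1-\frac{h^2}{4B}\sum_{m=0}^{B-1}V''(q^i_m)\Big)^{1/2}
$$
are distinct. Label them so that $\lambda:=(\kappa_1/\kappa_2)^{1/2}>1$, and put $D_i=\operatorname{diag}(\kappa_i^{1/2},\kappa_i^{-1/2})$.

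From now on, $C$ and $c$ denote positive constants that may depend on $h$, $S$, the horseshoe and the numbers $\lambda_\pm$ below. They never depend on the switching times, the frequency, or the parameters $N$ and $\delta$ used below.

### 4.1. Reference Sequences

A *schedule* is a sequence $0=m_0<m_1<\cdots$ whose gaps $T_\ell=m_{\ell+1}-m_\ell$ are multiples of $B$. The *stretch* $[m_\ell,m_{\ell+1})$ has type $i(\ell)=1$ for even $\ell$ and $i(\ell)=2$ for odd $\ell$. On a stretch of type $i$, with $j=3-i$, define
$$
\bar q_m=\begin{cases}q^{ji}_{m-m_\ell}&\text{on the first half},\\[2pt] q^{ij}_{m-m_{\ell+1}}&\text{on the second half}.\end{cases}
$$
For $m<0$ put $\bar q_m=q_m^{21}$. Let $d_m$ be the left side of (3.1) evaluated on $\bar q$. It vanishes except at the midpoints of the stretches. On stretch $\ell$,
$$
\sum_{m_\ell\le m<m_{\ell+1}}|\bar q_m-q_m^{i(\ell)}|\le C,\qquad |d_m|\le C\theta^{T_\ell/2}.\tag{4.1}
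$$

Perturbations of the constant mode are governed by the operator
$$
(\mathcal L\zeta)_m=\zeta_{m+1}-2\zeta_m+\zeta_{m-1}+h^2V''(\bar q_m)\zeta_m .
$$

**Lemma 4.1.** *There are $T_*,\eta_0>0$ such that $\mathcal L$ is invertible on $\ell^\infty(\mathbb Z)$ whenever all $T_\ell\ge T_*$. Moreover, let $\varpi$ be a bounded positive sequence with $|\log(\varpi_{m+1}/\varpi_m)|\le\eta_0$. Then $|F|\le\varpi$ implies $|\mathcal L^{-1}F|\le C\varpi$.*

*Proof.* Along a true orbit in $\Lambda$, the corresponding equation is the inhomogeneous variational equation. By uniform hyperbolicity it has a unique bounded solution, with a bound independent of the orbit. The orbit whose itinerary follows the schedule is uniformly close to $\bar q$ when $T_*$ is large, because the coding is uniformly continuous. A Neumann series gives $\|\mathcal L^{-1}\|\le C$. Finally, $\varpi^{-1}\mathcal L\varpi$ differs from $\mathcal L$ by $O(\eta_0)$ in norm, so it also has a uniformly bounded inverse. ∎

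### 4.2. Linearized Fast Modes

Set $v_m=p_m+\frac h2V'(u_m)$. Then (2.1) becomes
$$
(u_{m+1},v_{m+1})=\operatorname{cay}(h\boldsymbol A)\big(u_m,\ v_m-hV'(u_m)\big).\tag{4.2}
$$
On an eigenfunction of $\partial_s^2$ with eigenvalue $-\omega^2<0$, use the coordinates $Z=(\hat u,\hat v/\omega)$. Put
$$
\tau=\frac4{h\omega},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad R(\nu)=e^{\nu J}.
$$
A direct calculation shows that $\operatorname{cay}(h\boldsymbol A)$ acts as $-R(2\arctan(\tau/2))$. The linearization of (4.2) along $\bar q$ is therefore
$$
Z_{m+1}=M_m(\omega)Z_m,\qquad 
M_m(\omega)=-R\big(2\arctan\tfrac\tau2\big)\begin{bmatrix}1&0\\-\tau b_m&1\end{bmatrix},\qquad b_m=\tfrac{h^2}4V''(\bar q_m).\tag{4.3}
$$
Let $U_\omega(m,m')$ be the matrix that maps $Z_{m'}$ to $Z_m$. It has determinant $1$, so it has the same operator norm as its inverse. Also,
$$
\|U_\omega(m,m')\|\le e^{C|m-m'|/\omega}.\tag{4.4}
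$$

The next lemma shows that a stretch of any length acts almost as a rotation.

**Lemma 4.2.** *There are $c_1,c_2>0$ and, for all large $\omega$, numbers $\nu_i(\omega)\in[c_1/\omega,c_2/\omega]$ such that on a stretch of type $i$,*
$$
\big\|D_iU_\omega(m_{\ell+1},m_\ell)D_i^{-1}-R(T_\ell\nu_i(\omega))\big\|\le C/\omega .
$$
*Moreover $\|U_\omega(m,m')\|\le C$ for $m,m'\in[m_\ell,m_{\ell+1}]$.*

*Proof.* First replace $\bar q$ by $q^i$. We have
$$
-M_m=I+\tau\begin{bmatrix}0&-1\\1-b_m&0\end{bmatrix}+O(\tau^2).
$$
Since $B$ is even, the product $\Phi$ over one period satisfies $D_i\Phi D_i^{-1}=I+B\kappa_i\tau J+O(\tau^2)$. This matrix has determinant $1$, so it equals $\exp(B\kappa_i\tau X)$ with $X=J+O(\tau)$ traceless.

Let $e_1,e_2$ be the standard basis, and let $E=I+O(\tau)$ have columns $e_1$ and $Xe_1/\sqrt{\det X}$. Then $X=\sqrt{\det X}\,EJE^{-1}$. With $\nu_i=\kappa_i\tau\sqrt{\det X}$, we obtain
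$$
D_i\Phi^kD_i^{-1}=E\,R(kB\nu_i)\,E^{-1}\qquad\text{for all }k\in\mathbb Z.
$$
This proves both claims along $q^i$. By (4.1), returning to $\bar q$ changes the matrices $M_m$ by a total of $O(\tau)$ over the stretch. Variation of constants and Gronwall's lemma show that the propagators change by $O(\tau)$. ∎

Define the *amplitude* of a solution of (4.3) by $A_\ell=|D_{i(\ell)}Z_{m_\ell}|$. Fix numbers $1<\lambda_-<\lambda<\lambda_+$. We say that stretch $\ell$ *amplifies* the solution if $A_{\ell+1}\ge\lambda_-A_\ell$, and *damps* it if $A_{\ell+1}\le A_\ell/\lambda_-$. A single choice of $T_\ell$ can do either to many modes independently.

**Lemma 4.3.** *There are $\omega_*,C_0\geq 1$ and an integer $Q\ge2$ with the following properties.*

1. *For $\omega\ge\omega_*$, every solution satisfies $A_\ell/\lambda_+\le A_{\ell+1}\le\lambda_+A_\ell$. Hence $\|U_\omega(m,m')\|\le C\lambda_+^{|\ell-\ell'|}$ when $m$ and $m'$ lie in stretches $\ell$ and $\ell'$.*
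2. *Let $N\ge\omega_*$, $n\ge0$ and $T\ge C_0NQ^n$. For each of the frequencies $N,NQ,\dots,NQ^n$, let a vector $Z_{m_\ell}\neq0$ and an instruction "amplify" or "damp" be given. Then some $T_\ell\in B\mathbb N\cap[T,2T]$ carries out all the instructions.*

*Proof.* The matrix $D=D_{i(\ell+1)}D_{i(\ell)}^{-1}$ is diagonal with entries $\lambda$ and $\lambda^{-1}$. By Lemma 4.2,
$$
A_{\ell+1}/A_\ell=|D\,R(T_\ell\nu_i)\,e|+O(1/\omega),
$$
where $e=D_{i(\ell)}Z_{m_\ell}/A_\ell$ is a unit vector. This gives part 1. It also shows that either instruction is carried out whenever $T_\ell\nu_i(\omega)$ lies in a suitable arc of the circle. The length $\eta\in(0,1)$ of this arc depends only on $\lambda$ and $\lambda_-$.

Take $C_0\ge4\pi/c_1$ and $Q\ge C_0c_2/\eta$. Then every interval of length $C_0\omega$ contains a subinterval of length $C_0\omega/Q$ on which the arc condition for frequency $\omega$ holds. Starting from $[T,2T]$, apply this successively to $\omega=NQ^n,\dots,N$. The last interval has length $C_0N/Q$, so it contains a multiple of $B$ if $\omega_*$ is large. ∎

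The propagator over stretch $\ell$ depends only on $T_\ell$ and on the parity of $\ell$. Schedules can therefore be built one stretch at a time.

## 5. Instability of the Cayley Splitting

### 5.1. Perturbation Equations

Let $N$ be a large multiple of $2\pi/S$. Under either boundary condition, $\Psi$ preserves the class of cosine series $\phi=\sum_{k\ge0}\hat\phi_k\cos(kNs)$. Let $\Pi\phi=\phi-\hat\phi_0$ and $\|\phi\|_r=\sum_k(1+k)^r|\hat\phi_k|$. The product formula for cosines and the inequality $1+k\le(1+|k\pm l|)(1+l)$ give
$$
\|\phi\psi\|_0\le\|\phi\|_0\|\psi\|_0,\qquad \|\phi\psi\|_{-1/2}\le\|\phi\|_{-1/2}\|\psi\|_{1/2}.\tag{5.1}
$$

Write $u_m=\bar q_m+\xi_m$, and let $\zeta_m$ be the constant term of $\xi_m$. For $k\ge1$ let $X_{k,m}=(\hat u_{m,k},\hat v_{m,k}/(kN))$. With
$$
\mathcal N_m=3\bar q_m\xi_m^2+\xi_m^3,
$$
the recursion (4.2) is equivalent to
$$
X_{k,m+1}=M_m(kN)\Big(X_{k,m}-\frac h{kN}\hat{\mathcal N}_{m,k}\,e_2\Big),\qquad 
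(\mathcal L\zeta)_m=-d_m-h^2\hat{\mathcal N}_{m,0}.\tag{5.2}
$$
Here the constant term of $v_m$ is $(\hat u_{m,0}-\hat u_{m-1,0})/h$, so $\zeta_{-1}$ encodes the mean initial velocity. Whenever $\|u_m\|_\infty\le1$, Parseval's identity gives
$$
\mathcal H_m\ge c\,(kN)^2|X_{k,m}|^2-C\qquad\text{for every }k\ge1.\tag{5.3}
$$

On a periodic grid with an even number of points, the vectors $1$ and $(-1)^i$ span an invariant algebra, and the second has frequency $2/\Delta s$. So (5.2), (5.3) and the first inequality in (5.1) also hold there, with $N=2/\Delta s$ and $k\in\{0,1\}$.

### 5.2. Failure of Mesh-Uniform Stability

We first pump a single mode for a finite time.

**Theorem 5.1.** *Let $h\in(0,2)$, $\epsilon>0$ and $r\in\mathbb N$. There are $c_*,C_*>0$ with the following property. For every sufficiently large $N\in(2\pi/S)\mathbb N$, there are trigonometric polynomials $u_0,p_0$ of $C^r$ norm less than $\epsilon$, and a time $m_*\le C_*N\log N$, such that*
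$$
\mathcal H_0<\epsilon,\qquad \max_{0\le m\le m_*}\|u_m\|_\infty<\epsilon,\qquad \mathcal H_{m_*}\ge c_*N^2 .
$$
*The finite difference scheme on any sufficiently fine periodic grid with an even number of points has an orbit satisfying the same three inequalities and time bound, with $N=2/\Delta s$.*

The speed is optimal up to the logarithm. Indeed, $\operatorname{cay}(h\boldsymbol A)$ preserves $(\|p\|_{L^2}^2+\|\partial_su\|_{L^2}^2)^{1/2}$, and each kick changes this quantity by at most $C$ while $|u|\le1$. Thus $\mathcal H_m\le C(\mathcal H_0+m^2)$ along such orbits.

*Proof.* Choose $\lambda_\pm$ with $\lambda_-^2>\lambda_+$. By Lemma 4.3, there is a schedule with $T_\ell\in[C_0N,2C_0N]$ that amplifies a solution $Z_m$ of frequency $N$ on every stretch. Put
$$
\ell_*=\big\lceil(r+2)\log N/\log\lambda_-\big\rceil,\qquad m_*=m_{\ell_*}.
$$
Normalize $Z$ so that $A_{\ell_*}=\delta$, where $\delta\in(0,1)$ will be fixed independently of $N$. Let $w_m=(e_1\cdot Z_m)\cos Ns$.

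Let $\varpi_m$ equal $\lambda_-^{2(\ell-\ell_*)}$ at $m=m_\ell$ for $0\le\ell\le\ell_*$. Interpolate geometrically between these times, and extend by constants outside $[0,m_*]$. Then $\|w_m\|_0\le C\delta\varpi_m^{1/2}$ on $[0,m_*]$. For large $N$, Lemma 4.1 applies to $\varpi$, and (4.1) gives $|d_m|\le\delta^2\varpi_m$.

We seek $\xi_m=w_m+y_m$ for $0\le m\le m_*$, with $y$ in the ball $\|y_m\|_0\le\delta\varpi_m$. Given such a $y$, form $\mathcal N$ from $\xi$ and define
$$
Y_{k,m}=-\frac h{kN}\sum_{0\le m'<m}\hat{\mathcal N}_{m',k}\,U_{kN}(m,m')e_2,\qquad 
\zeta=-\mathcal L^{-1}\big[\mathbf 1_{[0,m_*]}(d+h^2\hat{\mathcal N}_{\cdot,0})\big],
$$
$$
(\mathcal Ty)_m=\zeta_m+\sum_{k\ge1}(e_1\cdot Y_{k,m})\cos(kNs).\tag{5.4}
$$
We have $\|\mathcal N_m\|_0\le C\delta^2\varpi_m$, and hence $|\zeta_m|\le C\delta^2\varpi_m$. For $m$ in stretch $\ell$, Lemma 4.3 gives
$$
\sum_k|Y_{k,m}|\le C\delta^2\sum_{\ell'\le\ell}\lambda_+^{\ell-\ell'}\lambda_-^{2(\ell'-\ell_*)}\le C\delta^2\varpi_m .
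$$
On the ball, $y_m\mapsto\mathcal N_m$ is $C\delta$-Lipschitz in $\|\cdot\|_0$. So the same estimates show that $\mathcal T$ is $C\delta$-Lipschitz in the norm $\max_m\|y_m\|_0/\varpi_m$. For small $\delta$ it has a fixed point. Then $X_1=Z+Y_1$, $X_k=Y_k$ for $k\geq2$, and $\zeta$ solve (5.2).

At time zero, $Y=0$ and $|Z_0|\le CN^{-r-2}$. Thus $u_0$ and $p_0=v_0-\frac h2V'(u_0)$ are cosine polynomials in $Ns$ of degree at most three, with nonconstant coefficients $O(N^{-r-1})$. Their constant terms and $\max_m\|u_m\|_\infty$ are as small as we wish, provided that we take first the horseshoe and then $\delta$ small. Finally $|X_{1,m_*}|\ge c\delta-C\delta^2$, and (5.3) completes the proof. On the grid the proof is the same, with $(-1)^i$ in place of $\cos Ns$. ∎

### 5.3. An Orbit with Unbounded Energy

We now pump and then damp the modes $K\in\mathcal K=\{1,Q,Q^2,\dots\}$, each in turn. Fix
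$$
\alpha=1.12,\qquad \alpha'=1.13,\qquad \beta=2\alpha-1=1.24 .
$$
Choose $\rho>1$ with $\lambda_-:=\rho^\alpha<\lambda<\rho^{\alpha'}=:\lambda_+$. Let $t_m=1+m/N$. The target amplitude of mode $K$ is
$$
a_K(t)=\min\{K^{-1.01}x^\alpha,\ K^{-0.9}x^{-\alpha}\},\qquad x=\max(1,t/K).
$$
It equals $K^{-1.01}$ until $t=K$, which is small enough for finite initial energy. It then rises to $K^{-0.955}$ at $t=K^\gamma$, where $\gamma=1+0.11/2.24<1.05$, and decays afterwards.

**Lemma 5.2.** *For large $N$, there is a schedule with $T_\ell\in[C_0N\rho^\ell,2C_0N\rho^\ell]$ for which the following hold.*

1. *For $K\in\mathcal K$, the solution $Z_{K,m}$ of (4.3) with frequency $KN$ and $Z_{K,0}=K^{-1.01}e_1$ satisfies $c\,a_K(t_m)\le|Z_{K,m}|\le C\,a_K(t_m)$ for all $m\ge0$.*
2. *For $k\ge1$ and $0\le m\le m'$,*
$$
\|U_{kN}(m,m')\|\le C\Big(\frac{k+t_{m'}}{k+t_m}\Big)^{\alpha'}\le C\Big(\frac{t_{m'}}{t_m}\Big)^{\alpha'} .
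$$

*Proof.* Let $z_{K,\ell}$ be the amplitude of $Z_K$ at time $m_\ell$, divided by $a_K(\rho^\ell)$. On stretch $\ell$, apply Lemma 4.3 with $T=C_0N\rho^\ell$ to all $K\le\rho^\ell$. Amplify mode $K$ if $z_{K,\ell}\le1$, and damp it otherwise. On this stretch, $t_m$ is comparable to $\rho^\ell$.

Mode $K$ is first steered at a time $m_\ell\le CKN$. Until then, (4.4) shows that $|Z_{K,m}|$ is comparable to $K^{-1.01}$, and so is $a_K(t_m)$. From then on we use that $a_K(\rho^{\ell+1})/a_K(\rho^\ell)\in[\lambda_-^{-1},\lambda_-]$. If $z_{K,\ell}\le1$, then $z_{K,\ell}\le z_{K,\ell+1}\le\lambda_+\lambda_-$. If $z_{K,\ell}>1$, then $(\lambda_+\lambda_-)^{-1}\le z_{K,\ell+1}\le z_{K,\ell}$. So $z_{K,\ell}$ stays between two positive constants, and Lemma 4.2 gives part 1.

For part 2, use (4.4) up to time $\lceil kN\rceil$. After that time $t_m\ge k$, and Lemma 4.3 bounds the propagator by $C\rho^{\alpha'(\ell'-\ell)}\le C(t_{m'}/t_m)^{\alpha'}$. ∎

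The modes outside $\mathcal K$ are not steered, so a correction computed forward in time could grow. We therefore require the correction to vanish at infinite time.

**Theorem 5.3.** *Let $h\in(0,2)$ and $\epsilon>0$. There is $(u_0,p_0)\in C^1\times C^0$ whose orbit under the Cayley splitting satisfies*
$$
\mathcal H_0<\epsilon,\qquad \sup_{m\ge0}\|u_m\|_\infty<\epsilon,\qquad \mathcal H_m\ge m^{1/12}\ \text{ for all sufficiently large }m.
$$

*Proof.* Take the schedule of Lemma 5.2, put $\delta=N^{-2}$, and let
$$
w_m=\delta\sum_{K\in\mathcal K}(e_1\cdot Z_{K,m})\cos(KNs).
$$

*Step 1: bounds on the linear solution.* We have $a_K(t)\le CK^{-0.9}(1+t/K)^{-\alpha}$. For distinct $a,b>0$ and $t\ge1$, summing geometric series gives
$$
\sum_{K\in\mathcal K}K^{-b}(1+t/K)^{-a}\le C_{a,b}\,t^{-\min(a,b)}.\tag{5.5}
$$
Therefore
$$
\|w_m\|_0\le C\delta t_m^{-0.9},\qquad \|w_m\|_{-1/2}\le C\delta t_m^{-\alpha}.\tag{5.6}
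$$
If $K'\le K$ belong to $\mathcal K$, then each of $K\pm K'$ is either zero or at least $K/2$. Since $K^{-1/2}\le(KK')^{-1/4}$ and $0.9+\frac14>\alpha$, it follows that
$$
\|\Pi(w_m^2)\|_{-1/2}\le C\delta^2\Big(\sum_KK^{-1/4}a_K(t_m)\Big)^2\le C\delta^2t_m^{-2\alpha}=C\delta^2t_m^{-\beta-1}.\tag{5.7}
$$

*Step 2: the correction.* We seek $\xi_m=w_m+y_m$ for $m\ge0$, with $y$ in the ball
$$
\|y\|_*:=\sup_{m\ge0}t_m^\beta\|y_m\|_{1/2}\le\delta .
$$
On this ball, $\|\xi_m\|_0\le C\delta t_m^{-0.9}$ and $\|\xi_m\|_{-1/2}\le C\delta t_m^{-\alpha}$. By (5.1), (5.6) and (5.7),
$$
\begin{aligned}
\|\Pi\mathcal N_m\|_{-1/2}&\le C\big(\|\Pi(w_m^2)\|_{-1/2}+\|w_m\|_{-1/2}\|y_m\|_{1/2}+\|y_m\|_0^2+\|\xi_m\|_0^3\big)\le C\delta^2t_m^{-\beta-1},\\
|\hat{\mathcal N}_{m,0}|&\le C\|\xi_m\|_0^2\le C\delta^2t_m^{-\beta}.
\end{aligned}
$$
Define $\mathcal T$ by (5.4), now with
$$
Y_{k,m}=\frac h{kN}\sum_{m'\ge m}\hat{\mathcal N}_{m',k}\,U_{kN}(m,m')e_2,\qquad 
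\zeta=-\mathcal L^{-1}\big[\mathbf 1_{[0,\infty)}(d+h^2\hat{\mathcal N}_{\cdot,0})\big].
$$
Since $\beta>\alpha'$, Lemma 5.2 gives
$$
\sum_{k\ge1}(1+k)^{1/2}|Y_{k,m}|\le\frac{C\delta^2}N\sum_{m'\ge m}\Big(\frac{t_{m'}}{t_m}\Big)^{\alpha'}t_{m'}^{-\beta-1}\le C\delta^2t_m^{-\beta}.\tag{5.8}
$$
For large $N$, (4.1) gives $|d_m|\le\delta^2t_m^{-\beta}$. Lemma 4.1, with $\varpi_m=t_{\max(m,0)}^{-\beta}$, then gives $|\zeta_m|\le C\delta^2\varpi_m$. Hence $\|\mathcal Ty\|_*\le C\delta^2$.

For two points $y,\tilde y$ of the ball, factor the differences of squares and cubes in $\mathcal N-\tilde{\mathcal N}$. By (5.1),
$$
\|\mathcal N_m-\tilde{\mathcal N}_m\|_{-1/2}\le C\delta\,(t_m^{-\alpha}+t_m^{-1.8})\|y_m-\tilde y_m\|_{1/2}\le C\delta\,t_m^{-\beta-1}\|y-\tilde y\|_* .
$$
The preceding estimates now show that $\mathcal T$ is $C\delta$-Lipschitz. For large $N$ it has a fixed point. Put $X_k=\delta Z_k+Y_k$, where $Z_k=0$ for $k\notin\mathcal K$. Then $X_k$ and $\zeta$ solve (5.2) for all $m\ge0$.

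*Step 3: the initial energy.* The sharper bound in part 2 of Lemma 5.2 gives
$$
\sum_{k\ge1}k|Y_{k,0}|\le\frac CN\sum_{m\ge0}\ \sum_{k\ge1}(1+t_m/k)^{\alpha'}|\hat{\mathcal N}_{m,k}| .
$$
For a nonzero frequency $k=K\pm K'$ of $w_m^2$, we have
$$
(1+t_m/k)^{\alpha'}\le C(1+t_m/K)^{\alpha'/2}(1+t_m/K')^{\alpha'/2}.
$$
By (5.5) with $a=\alpha-\alpha'/2=0.555$ and $b=0.9$, the term $3\bar q_mw_m^2$ contributes at most $C\delta^2t_m^{-1.11}$ to the inner sum. The rest of $\mathcal N_m$ is at most $C\delta^2t_m^{-0.9-\beta}$ in $\|\cdot\|_0$, so it contributes at most $C\delta^2t_m^{\alpha'-0.9-\beta}=C\delta^2t_m^{-1.01}$. Both bounds are summable, and thus $\sum_kk|Y_{k,0}|\le C\delta^2$.

Since also $\sum_KK|Z_{K,0}|=\sum_KK^{-0.01}\le C$, we conclude that $u_0\in C^1$, $v_0\in C^0$, and
$$
\|\partial_su_0\|_\infty+\|\Pi v_0\|_\infty\le CN\delta=C/N .
$$
By induction on $m$, our solution of (5.2) is the orbit of $\Psi$ through $(u_0,p_0)$. We have $\|u_m-\bar q_m\|_\infty\le C\delta$ for all $m$, and the constant term of $v_0$ is $(\bar q_0-\bar q_{-1})/h+O(\delta^2)$. Taking first the horseshoe small and then $N$ large gives the first two claims.

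*Step 4: growth.* Given $m$, choose $K\in\mathcal K$ with $K^\gamma\le t_m<(QK)^\gamma$. Then $|Z_{K,m}|\ge cK^{-0.955}$ by Lemma 5.2, while $|Y_{K,m}|\le C\delta^2K^{-1}$ by (5.8). For large $N$, (5.3) yields
$$
\mathcal H_m\ge cN^2\delta^2K^{0.09}-C\ge cN^{-2}\,t_m^{0.09/1.05}-C .
$$
Now $N$ is fixed and $0.09/1.05>1/12$, so the last claim follows. ∎

## 6. Conclusion

The Cayley splitting satisfies Krein's condition on each mode, but the margin shrinks to zero as the frequency grows. A linear force does no harm, because a global modified Hamiltonian is available. An arbitrarily weak cubic term lets the constant mode pump the fastest modes. This happens at every step size and arbitrarily near equilibrium. In Theorem 5.3 the numerical solution even approaches spatially constant functions uniformly while its energy diverges.

These are worst-case results, and they do not contradict the linear theorems of [5]. The initial data are specially prepared. The constants depend on horseshoes that we expect to be extremely thin for small $h$ or $\epsilon$, so the growth may begin only after very long times and on very fine meshes. We prove nothing about random data, or about the scheme with friction or momentum refreshment.

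Three questions remain open. The first is the case of Dirichlet conditions, the setting of the analysis in [5], where constant functions are unavailable. The second is whether a single orbit of unbounded energy can start from smooth data. The third is the largest growth exponent of a uniformly bounded orbit, which lies between $1/12$ and $2$. The last two are discrete counterparts of questions on Sobolev norm growth for Hamiltonian PDEs [3].
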